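# Selected Random Noise: The Exact Price of One Bit per Parameter in Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

FedMRN (Li et al., 2024) trains a federated model with stateless clients that upload one bit per parameter and a random seed. Its strongly convex guarantee has order $1/T$, with a coefficient that grows with the condition number, the number of local steps, the gradient bound and the heterogeneity. We determine the best coefficient that this uplink permits.

With $K$ clients per round, $T$ local iterations in total, gradient variance $\sigma^2$ and strong convexity $\mu$, the optimal leading term of the squared error is $\frac43\frac{\sigma^2}{\mu^2KT}$. Under a Hessian condition at the optimum, that of the objective gap is $\frac23\frac{\sigma^2}{\mu KT}$. The upper and lower bounds agree up to a factor $1+O(d^{-1/3})$ in dimension $d$, and the lower bounds cover every protocol with stateless clients. We also find the optimal coefficient for other bit budgets, for each Hessian and noise covariance, and for large populations in which each client is visited only a few times.

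## 1 Introduction

In federated learning (FL) [2], a server minimizes an average of losses held by many clients, and the uplink is often the scarce resource. Li et al. [1] address this with Federated Masked Random Noise (FedMRN). A client generates noise from a seed, uploads a mask of $d$ bits, and keeps nothing for the next round.

Suppose that $K$ of $N$ clients take $S$ local steps in each of $R$ rounds, and let $T=SR$. The main theorem of [1] bounds the expected objective gap by

$$\frac{\kappa}{\gamma+T}\Big(\frac{2B}{\mu}+\frac{\mu(\gamma+1)}2\mathbb E\|w_1-w^*\|^2\Big),\tag{1}$$

where $\gamma=\max\{8\kappa,S\}-1$ and

$$B=\frac{\sigma^2}N+6L\Gamma+8(1+q^2)(S-1)^2G^2+4\frac{q^2(N-1)+N-K}{K(N-1)}S^2G^2 .$$

Here $\kappa=L/\mu$, $G$ bounds the gradients, $\Gamma$ measures heterogeneity, and $q$ is an assumed relative masking error.

Other methods improve the order of this coefficient. However, one bit per parameter changes the optimal rate by only a constant factor, so bounds up to constants cannot say what this budget costs. We compute the cost. Our method, **Federated Selected Random Noise (FedSRN)**, keeps the message length and the stateless clients of FedMRN. It uses the mask to select one of many noise vectors generated from the seed.

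For a mask of $b$ bits, write

$$\rho_b=1-4^{-b/d},\qquad\text{so that }\rho_d=3/4 .$$

Our contributions are the following.

- We replace the leading term of (1) by $\sigma^2/(2\rho_b\mu KT)$ under a Hessian condition, and by $\kappa$ times this without it. No assumption on the masking error is needed (Theorem 1).
- We give a sharper coefficient that depends on the Hessian and the noise covariances, and attain it without knowing them (Theorem 2).
- We prove matching lower bounds for all stateless protocols, including those with biased compression or local training (Theorem 3).
- We find the exact cost of heterogeneity and client sampling in large populations with exact local gradients. Here the lower bound also covers clients with memory (Theorem 4).

In the worst case of both regimes, $R$ rounds at one bit per parameter are asymptotically worth $3R/4$ uncompressed rounds.

## 2 Related Work

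### 2.1 Rates under Limited Communication

Control variates remove heterogeneity from the leading term [10], and we use them for that purpose. He et al. [11] obtain nearly optimal orders for abstract classes of compressors. Acharya et al. [12] determine orders for optimization from quantized gradients. Kim [13] derives bit-constrained lower bounds from Gaussian mean estimation. Clients with memory can move the cost of compression into lower-order terms by error feedback [20], so statelessness matters in Theorem 3.

Without compression, the sharp asymptotic coefficient is known [17]. We are not aware of its counterpart under a bit budget.

### 2.2 Estimation from Quantized Data

We follow Barnes, Han and Özgür [14] in combining a Fisher information bound with the van Trees inequality [18]. Their Gaussian bound has the form $\min\{d,cb\}$ with $c>1$, which shows no loss at $b=d$. Sharp constants are known for one-bit estimation of a scalar location [15] and for the Gaussian CEO problem [16]. These are the closest predecessors of our lower bounds.

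### 2.3 Communication Compression

The unbiased one-bit compressors DRIVE and EDEN inflate second moments by a factor tending to $\pi/2$ [3]. No unbiased one-bit compressor beats $4/3$ [4], and random codes approach the Gaussian distortion limit [5]. The number $4/3$ is therefore known for the compression of one vector. That fact does not bound what an interactive optimization protocol can achieve.

Our code uses three earlier ideas:

- Rejection sampling from shared randomness comes from [7], and related sampling schemes have been used in FL [8].
- The function $\Psi_b$ below is a form of the Gaussian distortion-rate function with source-uncorrelated error [6].
- The debiasing series resembles the residual iteration of [9].

Our final Newton step is the classical one-step estimator [19].

## 3 Methodology

### 3.1 Problem Formulation

We minimize $F=\frac1N\sum_{k=1}^NF_k$ over $\mathbb R^d$, starting from $0$. Its minimizer is $w^*$ and its minimum is $F^*$.

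For each of $R$ rounds, the server independently draws a uniform set $\mathcal C$ of $K$ clients. It may draw these sets in advance. A selected client receives a message, computes at most $S$ stochastic gradients with fresh samples, and returns $b$ bits. Seeds are shared and independent of the data.

A protocol is *stateless* if each reply depends only on the received message, the seed and the gradients of that round. FedMRN is a stateless protocol with $b=d$.

Write $\|x\|_W^2=x^\top Wx$. For a matrix $A$ with positive eigenvalues $\lambda_1,\dots,\lambda_d$, define

$$\Psi_b(A)=\min\Big\{\sum_{i=1}^d\frac{\lambda_i}{1-4^{-r_i}}\;:\;r_i>0,\ \sum_i r_i\le b\Big\}.\tag{2}$$

### 3.2 Unbiased Noise Selection

We construct a $b$-bit code $Q$ from two positive definite matrices: a covariance $\Sigma$ and an error weight $W$. After a linear change of variables, $W=I$ and $\Sigma=\operatorname{diag}(\lambda_i)$, where the $\lambda_i$ are the eigenvalues of $W\Sigma$.

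Set

$$u=\lceil b^{2/3}\rceil,\qquad b'=b-5u,\qquad \eta=2^{-b^{1/3}/8},\qquad\delta=3\sqrt\eta .$$

Let $(r_i)$ solve (2) with budget $b'$, and put

$$p_i=1-4^{-r_i},\qquad P=\operatorname{diag}(p_i),\qquad\tau=\operatorname{tr}P,\qquad D=\operatorname{diag}(\lambda_i/p_i).$$

An input $x$ has amplitude $s(x)=(x^\top D^{-1}x/\tau)^{1/2}$ and direction $a_0=D^{-1/2}x/s(x)$. We take $a_0=0$ when $x=0$. In all cases $\|a_0\|^2\le\tau$.

**Amplitude.** To encode a real number $t$ in one bit, draw $U$ from the seed with density $f(y)=\frac12(1+|y|)^{-2}$. The client reports whether $U$ lies between $0$ and $t$. The server sets $\beta(t)=\operatorname{sign}(U)/f(U)$ if it does, and $\beta(t)=0$ otherwise.

The decoded amplitude $\hat s$ is the sum of two independent terms:

- the unbiased random rounding of $\min\{s,2^u\}$ to a neighboring multiple of $2^{-u}$;
- the overflow estimate $2^u\beta((2^{-u}s-1)_+)$.

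Together they use $2u+2$ bits.

**Stochastic selection.** The remaining $b'+3u-2$ bits index a list of vectors. Its entry $Z_0$ is zero, and the others are independent standard Gaussian vectors generated from the seed.

For $\|a\|^2\le\tau$, let $\mathcal N_a=\mathcal N(a,I-P)$. Let $\mathcal L_a$ be its density relative to $\mathcal N(0,I)$, and let $E_a=\{\mathcal L_a\le2^{b'+u}\}$.

The client scans $Z_1,Z_2,\dots$ and accepts $Z_j$ with probability $2^{-b'-u}\mathcal L_a(Z_j)\mathbf 1_{E_a}(Z_j)$. Let $f_a$ be the overall probability that nothing is accepted. The client keeps the first accepted vector with probability $\min\{1,\mathcal N_a(E_a)/(1-f_a)\}$. In all other cases it selects $Z_0$. Call the selected vector $Y(a)$.

**Geometric debiasing.** Define

$$a_{j+1}=\big(a_j-\mathbb EY(a_j)\big)/\delta .$$

The proof of Lemma 2 shows that $\|a_j\|^2\le\tau$ for all $j$. The client draws $J$ with $\Pr(J=j)=(1-\delta)\delta^j$ and sends the index of $Y(a_J)$. The server, which does not need $J$, decodes

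$$Q(x)=\frac{\hat s}{1-\delta}\,D^{1/2}Y(a_J).$$

### 3.3 Federated Selected Random Noise

Let $\mathcal W=\{w:\|w\|\le G/\mu\}$, with $G$ as in Assumption 3 below. This ball contains $w^*$.

**Algorithm 1 (FedSRN).**

1. *Warm-up.* Spend $O(R^{3/4}\log R)$ rounds as in Lemma 3. This produces a point $\tilde w$ and estimates $h_k$ of $\nabla F_k(w^*)$. When needed, it also produces a Hessian estimate $\hat H$ and covariance estimates $\hat\Sigma_k$.
2. *Training.* In each remaining round $r=1,\dots,R'$, the server sends $w_r$, $h_k$ and the code parameters to each selected client $k$. The client averages $S$ stochastic gradients at $w_r$ into $g_k$ and encodes $g_k-h_k$. The server forms
$$\hat g_r=\frac1N\sum_{k=1}^Nh_k+\frac1K\sum_{k\in\mathcal C}Q_k(g_k-h_k).$$
3. *Update.* The server uses one of two modes.
   - **Gradient mode.** Set $w_1=\tilde w$ and $w_{r+1}=\operatorname{Proj}_{\mathcal W}(w_r-\hat g_r/(\mu r))$. Output $\hat w=w_{R'+1}$.
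   - **Newton mode.** Keep $w_r=\tilde w$, and let $\hat g$ be the average of the $\hat g_r$. Output the projection $\hat w$ of $\tilde w-\hat H^{-1}\hat g$ onto $\{w:\|w-\tilde w\|\le R^{-1/8}\}$ in the norm $\|\cdot\|_{\hat H}$.

## 4 Convergence Analysis

We state the assumptions and results here and prove them in the Appendix.

**Assumption 1 (Smooth and strongly convex).** Each $F_k$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2 (Bounded variance).** The noise $e_k(w)=\nabla F_k(w,\xi)-\nabla F_k(w)$ has mean zero, and $\mathbb E\|e_k(w)\|^2\le\sigma^2$.

**Assumption 3 (Bounded moments).** We have $\mathbb E\|e_k(w)\|^8\le G^8$ and $\frac1N\sum_k\|\nabla F_k(0)\|^8\le G^8$.

Assumption 3 replaces the almost sure gradient bound used in the proofs of [1]. The next two assumptions apply only where stated.

**Assumption 4 (Hessian at the optimum).** For some symmetric $H$ and all $w$, $\|\nabla F(w)-H(w-w^*)\|\le M\|w-w^*\|^2$.

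**Assumption 5 (Covariance at the optimum).** There are matrices $\Sigma_k\succeq\lambda_0I\succ0$ with $\|\operatorname{Cov}e_k(w)-\Sigma_k\|\le M\|w-w^*\|$.

Below, $C_0$ is an absolute constant and $\varepsilon_b=C_0b^{-1/3}$. The algorithm knows the scalar parameters, but not $H$ or $\Sigma_k$. Remainders refer to $R\to\infty$ with the other parameters fixed, except for $N$ in Theorem 4. They are uniform over all instances with those parameters.

**Theorem 1 (Strongly convex).** *Let Assumptions 1–3 hold with $\sigma>0$, and let $b\ge C_0\log^2(2+G\sqrt S/\sigma)$. Use the code with $W=I$ and $\Sigma=\sigma^2I/(Sd)$. In gradient mode,*

$$\mathbb E\|\hat w-w^*\|^2\le\frac{(1+\varepsilon_b)\sigma^2}{\rho_b\,\mu^2KT}+O(R^{-5/4}\log R),\tag{3}$$

*and $\mathbb EF(\hat w)-F^*$ is at most $L/2$ times this bound. If Assumption 4 also holds, then in Newton mode,*

$$\mathbb EF(\hat w)-F^*\le\frac{(1+\varepsilon_b)\sigma^2}{2\rho_b\,\mu KT}+o(1/R).\tag{4}$$

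**Theorem 2 (Adaptive rate).** *Let Assumptions 1–5 hold, and let $b\ge C_0\log^2(2+G\sqrt{S/\lambda_0})$. Let client $k$ use $W=\hat H^{-1}$ and $\Sigma=\hat\Sigma_k/S$. In Newton mode,*

$$\mathbb EF(\hat w)-F^*\le\frac{1+\varepsilon_b}{2KT}\cdot\frac1N\sum_{k=1}^N\Psi_b(H^{-1}\Sigma_k)+o(1/R).\tag{5}$$

**Theorem 3 (Lower bound).** *Fix $b\ge1$, $G\ge2\sigma$, a matrix $\mu I\preceq H\preceq LI$, and matrices $\Sigma_k\succ0$ of trace at most $\sigma^2$. Consider the instances*

$$F_k(w)=\tfrac12w^\top Hw-\langle\theta_k,w\rangle,\qquad\|\theta_k\|\le G,\qquad e_k\sim\mathcal N(0,\Sigma_k).$$

*For every sequence of stateless $b$-bit protocols and every $W\succ0$,*

$$\liminf_{R\to\infty}\ KT\,\sup_\theta\mathbb E\|H(\hat w-w^*)\|_W^2\ \ge\ \frac1N\sum_{k=1}^N\Psi_b(W\Sigma_k).$$

These instances satisfy Assumptions 1–5, with $\lambda_0$ the least eigenvalue of the $\Sigma_k$. Taking $W=H^{-1}/2$ matches (5). Taking $H=\mu I$, $\Sigma_k=\sigma^2I/d$ and $W=I$ matches (3) and (4). All three bounds are therefore optimal up to the factor $1+\varepsilon_b$.

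Heterogeneity is absent from these leading terms because every client is visited many times. The next theorem treats a bounded average number $m$ of visits.

**Theorem 4 (Large populations).** *Let Assumptions 1–4 hold with $\sigma=0$. Suppose that $\frac1N\sum_k\|\nabla F_k(w^*)\|^2\le\zeta^2$, where $0<\zeta\le G/2$. Let $N,R\to\infty$ with $KR/N\to m\in(0,\infty)$.*

*(a) If $b\ge C_0\log^2(2+\kappa G/\zeta)$, a stateless $b$-bit protocol satisfies*

$$\mathbb EF(\hat w)-F^*\le\frac{\zeta^2}{2\mu N}\cdot\frac{1+\varepsilon_be^{\rho_bm}+o(1)}{e^{\rho_bm}-1}.$$

*(b) Every $b$-bit protocol has worst-case expected gap at least*

$$\frac{\zeta^2}{2\mu N}\cdot\frac{1-o(1)}{e^{\rho_bm}-1}.$$

*Part (b) holds even if clients have unlimited memory and know their own functions.*

**Proposition 1.** *Let $d_{\rm eff}=(\sum_i\sqrt{\lambda_i})^2/\sum_i\lambda_i$. Then*

$$\max\Big\{1,\frac{d_{\rm eff}}{b\ln4}\Big\}\le\frac{\Psi_b(A)}{\operatorname{tr}A}\le\min\Big\{\frac1{\rho_b},\,1+\frac{d_{\rm eff}}{b\ln4}\Big\}.$$

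*If all $\lambda_i$ are equal, the minimizer in (2) is $r_i=b/d$. Moreover, $\Psi_{b'}\le(b/b')\Psi_b$ for $0<b'\le b$.*

**Remark 1.** At $b=d$, (4) replaces the leading term $2\kappa B/(\mu T)$ of (1) by $\frac23(1+\varepsilon_d)\sigma^2/(\mu KT)$. The factor $4/3$ over uncompressed training improves on the $\pi/2$ given by DRIVE or EDEN. By Theorem 3, learning the mask during local training cannot reduce it further in the worst case.

**Remark 2.** Theorem 2 can improve on Theorem 1 by an unbounded factor. Proposition 1 shows that $\Psi_b(A)/\operatorname{tr}A$ stays bounded exactly when $b=\Omega(d_{\rm eff})$. For example, take $H=I$ and Gaussian noise with covariance eigenvalues $i^{-2}$. Then $b=\log^3d$ bits attain the uncompressed coefficient up to a factor $1+o(1)$ as $d\to\infty$. The bound (4) is larger by a factor of order $d/\log^3d$.

**Remark 3.** The decoder analyzed in [1] cannot replace $Q$. A signed mask applied to noise in $\{\pm\alpha\}^d$ always gives a vector of norm $\alpha\sqrt d$. Hence the relative error assumption of [1] fails near $x=0$. Unbiasedness on a ball of radius $r$ also forces $\alpha\ge r$, so the second moment is at least $dr^2$.

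## 5 Conclusion and Takeaways

We have identified the optimal leading term of strongly convex FL under the uplink constraint of FedMRN. In high dimension, one bit per parameter retains three quarters of the worst-case value of a full-precision round. For a given Hessian and noise covariance, $\Psi_b$ gives the cost of the bit budget.

The results are information-theoretic. The encoder searches exponentially many vectors, the server stores and sends client-specific estimates, and the remainders depend on $d$ and $N$. We do not improve the non-convex theorem of [1]. We also leave open the sharp objective-gap constant without Assumption 4, and Theorem 4 with $\sigma>0$.

---

# Appendix

## A Notations and General Lemmas

### A.1 Additional Notations

Put $n=\lceil R^{3/4}\rceil$ and $|X|_p=(\mathbb E\|X\|^p)^{1/p}$. The letter $C$ denotes constants that may depend on the fixed parameters, but not on $R$ or the instance.

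We use one standard entropy bound. Let $Z\sim\mathcal N(0,I_d)$, and let $\Pi$ be a discrete variable carrying at most $j$ bits of mutual information about $Z$. Then

$$\det\mathbb E\operatorname{Cov}(Z\mid\Pi)\ge4^{-j},\qquad\operatorname{tr}\mathbb E\operatorname{Cov}(Z\mid\Pi)\ge d\,4^{-j/d}.\tag{6}$$

Indeed, Gaussians maximize entropy for a given covariance, so

$$h(Z)-j\ln2\le h(Z\mid\Pi)\le\tfrac12\ln\det\big(2\pi e\,\mathbb E\operatorname{Cov}(Z\mid\Pi)\big).$$

The trace bound then follows from the AM–GM inequality.

### A.2 General Lemmas

The lemmas are proved in Appendix G.

**Lemma 1.** *We have $\mathbb E\beta(t)=t$, $\mathbb E\beta(t)^2\le(1+|t|)^3$ and $\mathbb E\beta(t)^4\le2(1+|t|)^7$.*

**Lemma 2.** *There is an absolute constant $c_0$ such that, for $b\ge c_0$ and all $x$, $\mathbb EQ(x)=x$ and*

$$\mathbb E\|Q(x)\|_W^2\le x^\top Ax+2^{-\sqrt b}\big(1+s(x)^3\big)\Psi_b(W\Sigma).\tag{7}$$

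*Here $s(x)^2\le x^\top\Sigma^{-1}x$, and $A\succeq0$ is a fixed matrix with $\operatorname{tr}(A\Sigma)\le(1+c_0b^{-1/3})\Psi_b(W\Sigma)$. If $W=I$ and $\Sigma=\nu^2I/d$, then*

$$\rho_b\,\mathbb E\|Q(x)\|^2\le(1+c_0b^{-1/3})\|x\|^2+2^{-\sqrt b}\big(\nu^2+\|x\|^3/\nu\big).\tag{8}$$

**Lemma 3.** *Under Assumptions 1–3, $O(n\log R)$ stateless rounds with one-bit messages give the following.*

*(i) A point $\tilde w\in\mathcal W$ with $|\tilde w-w^*|_4\le Cn^{-1/2}$. Under Assumption 4, also a matrix $\mu I\preceq\hat H\preceq LI$ with $|\hat H-H|_4\le Cn^{-1/4}$. These constants do not depend on $N$.*

*(ii) Vectors with $\|h_k\|\le C$ and $|h_k-\nabla F_k(w^*)|_2\le Cn^{-1/2}$. Under Assumption 5, also matrices $\lambda_0I\preceq\hat\Sigma_k\preceq\sigma^2I$ with $|\hat\Sigma_k-\Sigma_k|_2\le Cn^{-1/2}$.*

**Lemma 4.** *Let Assumptions 1–4 hold. Suppose that, given the warm-up, $\hat g$ has mean $\nabla F(\tilde w)$ and*

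$$v:=\mathbb E\big[\|\hat g-\nabla F(\tilde w)\|_{\hat H^{-1}}^2\mid\text{warm-up}\big]\le C/R .$$

*Then the Newton output satisfies $\mathbb EF(\hat w)-F^*\le\frac12\mathbb Ev+o(1/R)$.*

**Lemma 5 (van Trees).** *Let $\theta$ have density $\varphi\propto\prod_i\cos^2(\pi\theta_i/2c)$ on the cube $\|\theta\|_\infty\le c$, and let $\omega$ be independent of $\theta$. Let $\Pi$ take finitely many values. Suppose that each probability $\Pr(\Pi=y\mid\theta,\omega)$ is smooth in $\theta$ and either positive or identically zero. Put*

$$\psi=\nabla_\theta\ln\big(\varphi(\theta)\Pr(\Pi\mid\theta,\omega)\big).$$

*For a matrix $B$ and a square-integrable estimate $z(\Pi,\omega)$, the error $e=z-B\theta$ satisfies*

$$\mathbb E[e\psi^\top]=B,\qquad\mathbb E[ee^\top]\succeq B\,(\mathbb E[\psi\psi^\top])^{-1}B^\top .$$

*The prior contributes the additive term $J_0I$ to $\mathbb E[\psi\psi^\top]$, where $J_0=\pi^2/c^2$.*

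## B Proof of Theorem 1

Condition on the history before round $r$. Let $x_k=g_k-h_k$ and $o_k=\nabla F_k(w_r)-h_k$. Given $\mathcal C$, the vectors $Q_k(x_k)$ are independent with means $o_k$. Hence $\hat g_r$ is unbiased, and for any weight $W$,

$$\mathbb E\|\hat g_r-\nabla F(w_r)\|_W^2\le\frac1{KN}\sum_k\mathbb E\|Q_k(x_k)\|_W^2+\frac1N\sum_k\|o_k\|_W^2 .\tag{9}$$

Put $\nu^2=\sigma^2/S$. We have $\|o_k\|\le C$ and

$$\mathbb E\|x_k\|^2\le\nu^2+\|o_k\|^2,\qquad\mathbb E\|x_k\|^3\le4G^3+4\|o_k\|^3 .$$

For large $C_0$, the condition on $b$ gives $2^{-\sqrt b}(1+4G^3/\nu^3)\le b^{-1/3}$. Thus (8) and (9) yield

$$\mathbb E\|\hat g_r-\nabla F(w_r)\|^2\le V+\frac CN\sum_k\|o_k\|^2,\qquad V=\frac{(1+\varepsilon_b)\sigma^2}{\rho_bKS}.\tag{10}$$

**Gradient mode.** Let $\Delta_r=\mathbb E\|w_r-w^*\|^2$. Smoothness, Lemma 3 and (10) give $\mathbb E\|\hat g_r\|^2\le V+C(\Delta_r+1/n)$. Strong convexity and the projection give

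$$\Delta_{r+1}\le\Big(1-\frac2r\Big)\Delta_r+\frac{\mathbb E\|\hat g_r\|^2}{\mu^2r^2}.$$

Multiplying by $r(r-1)$ and summing over $2\le r\le j$, we obtain

$$j(j-1)\Delta_{j+1}\le\mu^{-2}\sum_{r=2}^j\big(V+C\Delta_r+C/n\big).$$

The iterates are bounded, so this first shows $\Delta_r\le C/r$. Substituting back gives

$$\Delta_{R'+1}\le\frac V{\mu^2R'}+\frac C{nR}+\frac{C\log R}{R^2}.$$

Since $R'=R-O(R^{3/4}\log R)$, this proves (3). The objective bound follows from smoothness.

**Newton mode.** Given the warm-up, the $\hat g_r$ are independent. Also $\hat H^{-1}\preceq I/\mu$. Hence

$$v\le\frac1{\mu R'}\Big(V+\frac CN\sum_k\|o_k\|^2\Big)\le\frac CR .$$

Since $\mathbb E\|o_k\|^2\le C/n$, Lemma 4 proves (4). ∎

## C Proof of Theorem 2

Condition on the warm-up and keep the notation of Appendix B. Define

$$\alpha=\lambda_0^{-1}\max_k\big(\|\operatorname{Cov}e_k(\tilde w)-\hat\Sigma_k\|+S\|o_k\|^2\big).$$

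This variable is bounded. By Lemma 3 and Assumption 5, $\mathbb E\alpha\to0$. Moreover,

$$\mathbb E[x_kx_k^\top]\preceq(1+\alpha)\hat\Sigma_k/S,\qquad\mathbb E\,s(x_k)^3\le4(G^2S/\lambda_0)^{3/2}+C\alpha .$$

Insert these bounds into (7), and use the condition on $b$ and the homogeneity of $\Psi_b$. This gives

$$\mathbb E\|Q_k(x_k)\|_{\hat H^{-1}}^2\le\frac{1+\varepsilon_b+C\alpha}{S}\,\Psi_b(\hat H^{-1}\hat\Sigma_k).$$

The function $\Psi_b$ is increasing and homogeneous in the eigenvalues, hence continuous. It is therefore bounded and uniformly continuous on the compact range of $(\hat H,\hat\Sigma_k)$. By (9),

$$R'v\le\frac{1+\varepsilon_b}{KSN}\sum_k\Psi_b(\hat H^{-1}\hat\Sigma_k)+C\alpha\le C .$$

Lemma 3 gives $\mathbb E\Psi_b(\hat H^{-1}\hat\Sigma_k)\to\Psi_b(H^{-1}\Sigma_k)$, uniformly over instances. Lemma 4 now proves (5). ∎

## D Proof of Theorem 3

A Gaussian vector with covariance $\Sigma_k$ has eighth moment at most $105(\operatorname{tr}\Sigma_k)^4\le G^8$. The instances therefore satisfy the assumptions.

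Give $\theta=(\theta_1,\dots,\theta_N)$ the prior of Lemma 5 with $c=G/\sqrt d$. Let $\omega$ contain the client sets and all coins of the protocol. Let $\Pi$ be the sequence of uplink messages.

**One message.** The matrix $H$ is known. Hence an oracle answer for client $k$, at any point, is equivalent to a sample from $\mathcal N(\theta_k,\Sigma_k)$. Given $\omega$ and the earlier messages, a reply $y$ is a function of $S$ fresh samples $X_1,\dots,X_S$. Its probabilities are Gaussian integrals, so they meet the conditions of Lemma 5.

The vector $Z=(S\Sigma_k)^{-1/2}\sum_j(X_j-\theta_k)$ is standard Gaussian. The score of $y$ with respect to $\theta_k$ is $\sqrt S\,\Sigma_k^{-1/2}\mathbb E[Z\mid y]$. Its Fisher information is therefore

$$S\,\Sigma_k^{-1/2}\,\Xi\,\Sigma_k^{-1/2},\qquad\Xi=I-\mathbb E\operatorname{Cov}(Z\mid y).$$

By (6), $\Xi$ belongs to

$$\mathcal P=\{\Xi:\ 0\preceq\Xi\preceq I,\ \det(I-\Xi)\ge4^{-b}\}.$$

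This set is closed, and it is convex because $\ln\det$ is concave.

**All messages.** The scores of successive messages are martingale differences, so their information matrices add. Each message contributes only to the block of its sender. Client $k$ sends $KR/N$ messages in expectation. Hence $\mathbb E[\psi\psi^\top]$ is block diagonal, and its $k$-th block is

$$\frac{KT}N\Sigma_k^{-1/2}\Xi_k\Sigma_k^{-1/2}+J_0I\ \preceq\ \frac{KT}N\Sigma_k^{-1/2}\Big(\Xi_k+\frac CRI\Big)\Sigma_k^{-1/2}$$

for some $\Xi_k\in\mathcal P$.

We have $Hw^*=\frac1N\sum_k\theta_k$, and we may assume that the risk is finite. Lemma 5 gives

$$KT\,\mathbb E\|H(\hat w-w^*)\|_W^2\ge\frac1N\sum_k\operatorname{tr}\Big[\Sigma_k^{1/2}W\Sigma_k^{1/2}\Big(\Xi_k+\frac CRI\Big)^{-1}\Big].$$

**Reduction to (2).** Fix $k$ and work in an eigenbasis of $\Sigma_k^{1/2}W\Sigma_k^{1/2}$, with eigenvalues $\lambda_i$. Write $(\Xi_k)_{ii}=1-4^{-r_i}$ with $r_i\ge0$. Hadamard's inequality for $I-\Xi_k$ gives $\sum_ir_i\le b$.

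Every positive definite $X$ satisfies $(X^{-1})_{ii}\ge1/X_{ii}$. The $k$-th trace is therefore at least

$$\min_{r_i\ge0,\ \sum r_i\le b}\ \sum_i\frac{\lambda_i}{1-4^{-r_i}+C/R}.$$

By compactness, this minimum increases to $\Psi_b(W\Sigma_k)$ as $R\to\infty$. The supremum over $\theta$ is at least the prior average. ∎

## E Proof of Theorem 4

### E.1 Upper Bound

Run the warm-up of Lemma 3(i), and put $g_k=\nabla F_k(\tilde w)$. The server draws the remaining $R'$ client sets. Let $\ell_k$ be the number of them that contain $k$.

If $\ell_k\ge1$, client $k$ encodes $g_k$ by the isotropic code $Q_k$ with $\ell_kb$ bits and $\nu=\zeta$. It sends one piece of $b$ bits on each visit. Its gradient is exact and its coins come from the seed. It can therefore recompute the same codeword each time, without memory.

Define

$$\bar\rho=\mathbb E\rho_{\ell_kb}=1-(1-\rho_bK/N)^{R'},\qquad y_k=\frac{\rho_{\ell_kb}}{\bar\rho},\qquad\hat g=\frac1N\sum_ky_kQ_k(g_k).$$

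Terms with $\ell_k=0$ vanish. We have $\mathbb Ey_k=1$, so $\hat g$ is unbiased given the warm-up. Also $\bar\rho\to1-e^{-\rho_bm}$.

Let $c_N$ be the common covariance of two distinct weights. The selection indicators of two clients are nonpositively correlated within a round, and rounds are independent. Thus

$$\mathbb E\,4^{-(\ell_k+\ell_j)b/d}\le(1-\rho_bK/N)^{2R'},$$

which gives $c_N\le0$. On the other hand, $\operatorname{Var}\sum_ky_k\ge0$ and $\operatorname{Var}y_k\le1/\bar\rho$. Hence $c_N\ge-C/N$.

Expanding the variance, conditionally on the warm-up,

$$N^2\,\mathbb E\|\hat g-\nabla F(\tilde w)\|^2=\sum_k\mathbb E\big[y_k^2\|Q_k(g_k)\|^2\big]-(1+c_N)\sum_k\|g_k\|^2+c_N\Big\|\sum_kg_k\Big\|^2 .$$

Smoothness and Assumption 3 give

$$\frac1N\sum_k\|g_k\|^2\le\tilde\zeta^2:=(\zeta+L\|\tilde w-w^*\|)^2,\qquad\frac1N\sum_k\|g_k\|^3\le(1+\kappa)^3G^3 .$$

Apply (8) with budget $\ell_kb\ge b$, and note that $\mathbb E[y_k^2/\rho_{\ell_kb};\,\ell_k\ge1]=1/\bar\rho$. Using the condition on $b$, we obtain

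$$N\,\mathbb E\|\hat g-\nabla F(\tilde w)\|^2\le\Big(\frac{1+\varepsilon_b}{\bar\rho}-1+\frac CN\Big)\tilde\zeta^2 .$$

The variable $\tilde\zeta$ is bounded and $\mathbb E\tilde\zeta^2\to\zeta^2$. Since $N=\Theta(R)$ and $\hat H^{-1}\preceq I/\mu$, Lemma 4 proves (a).

### E.2 Lower Bound

Fix $0<\zeta'<\zeta$ and put $t=\zeta'/\sqrt d$. Draw $\theta\in\mathbb R^d$ from the prior of Lemma 5 with $c=\zeta/(10\sqrt d)$. With independent standard Gaussian vectors $Z_k$, set

$$\theta_k=\theta+tZ_k,\qquad F_k(w)=\tfrac\mu2\|w\|^2-\langle\theta_k,w\rangle .$$

Write $\bar\theta=\frac1N\sum_k\theta_k$ and $z=\mu\hat w$. The objective gap is $\|z-\bar\theta\|^2/(2\mu)$.

**Admissibility.** We may assume $\|z\|\le G$, because projection reduces the loss on every admissible instance. Extend the protocol arbitrarily to other instances.

By the fourth-moment bound for independent sums, with probability $1-O(N^{-2})$ we have both

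$$\frac1N\sum_k\|tZ_k\|^2\le\zeta^2\qquad\text{and}\qquad\frac1N\sum_k\|tZ_k\|^8\le(1.9\,\zeta)^8 .$$

Here we used $105<1.9^8$. On this event the instance is admissible. By Hölder's inequality, its complement contributes $O(N^{-3/2})$ to the expected loss. It therefore suffices to bound the unrestricted Bayes risk.

**Information about each client.** Define $\omega$ and $\Pi$ as in Appendix D. Now let $\ell_k$ count all visits to client $k$, and put $\hat Z_k=\mathbb E[Z_k\mid\Pi,\theta,\omega]$.

Given $\omega$, the inputs that produce a particular transcript form a product set. Hence the $Z_k$ remain independent given $(\Pi,\theta,\omega)$. In particular, $\mathbb E\langle\hat Z_k,\hat Z_j\rangle=\mathbb E\langle Z_k,Z_j\rangle=0$ for $j\ne k$.

Given $\theta$, $\omega$ and the other $Z_j$, the transcript takes at most $2^{\ell_kb}$ values. Since $Z_k$ is independent of the other $Z_j$, the transcript carries at most $\ell_kb$ bits about $Z_k$ given $(\theta,\omega)$. By (6),

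$$\chi:=\frac1{Nd}\sum_k\mathbb E\|Z_k-\hat Z_k\|^2\ge\mathbb E\,4^{-\ell_1b/d}=(1-\rho_bK/N)^R .\tag{11}$$

Let $U=\sum_k\hat Z_k$. Then $\mathbb E\|U\|^2=Nd(1-\chi)$.

**The risk.** The conditional mean of $\bar\theta$ given $(\Pi,\theta,\omega)$ is $\check\theta=\theta+tU/N$. Conditional independence gives

$$\mathbb E\|z-\bar\theta\|^2=\frac{t^2d\chi}N+\mathbb E\|z-\check\theta\|^2 .$$

The score is $\psi=U/t+\nabla\ln\varphi(\theta)$, and $\mathbb E[U\mid\theta]=0$. Lemma 5 therefore gives

$$\mathbb E\langle z-\check\theta,\psi\rangle=d-\frac{\mathbb E\|U\|^2}N=d\chi,\qquad\mathbb E\|\psi\|^2=\frac{Nd(1-\chi)}{t^2}+dJ_0 .$$

By the Cauchy–Schwarz inequality,

$$\mathbb E\|z-\bar\theta\|^2\ge\frac{\zeta'^2}N\Big(\chi+\frac{\chi^2}{1-\chi+t^2J_0/N}\Big).$$

The bracket increases with $\chi\in[0,1]$. By (11), its lower limit is at least $1/(e^{\rho_bm}-1)$. Letting $\zeta'\uparrow\zeta$ proves (b). ∎

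## F Proof of Proposition 1

For $y>0$,

$$\max\{1,1/y\}\le\frac1{1-e^{-y}}\le1+\frac1y .$$

By Cauchy–Schwarz, the minimum of $\sum_i\lambda_i/r_i$ subject to $\sum_ir_i\le b$ is $(\sum_i\sqrt{\lambda_i})^2/b$. Taking $y=r_i\ln4$ gives the lower bound and the upper bound involving $d_{\rm eff}$.

Equal rates give the bound $1/\rho_b$. When the $\lambda_i$ are equal, equal rates are optimal because $r\mapsto1/(1-4^{-r})$ is decreasing and strictly convex.

Finally, concavity gives $1-4^{-\alpha r}\ge\alpha(1-4^{-r})$ for $0<\alpha\le1$. Scaling the rates by $\alpha=b'/b$ proves the last claim. ∎

## G Proof of Lemmas

### G.1 Proof of Lemma 1

Integration against $f$ gives $\mathbb E\beta(t)=t$ and

$$\mathbb E|\beta(t)|^p=\int_0^{|t|}\big(2(1+y)^2\big)^{p-1}dy .$$

Take $p=2$ and $p=4$. ∎

### G.2 Proof of Lemma 2

Work in the coordinates of Section 3.2, and write $\Psi'=\Psi_{b'}(W\Sigma)=\operatorname{tr}D$. The budget in (2) is fully used, so $\prod_i(1-p_i)=4^{-b'}$. Therefore

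$$\tfrac12\le1-4^{-b'}\le\tau\le2b'\ln2 .$$

**Selection rarely fails.** Let $\|a\|^2\le\tau$ and $X=a+(I-P)^{1/2}z$, with $z$ standard Gaussian. Then

$$\ln\mathcal L_a(X)-b'\ln2=\tfrac12\|a\|^2+\langle(I-P)^{1/2}a,z\rangle-\tfrac12z^\top Pz .$$

The logarithm of its moment generating function at $t>0$ is

$$\frac t2\|a\|^2-\frac12\sum_i\ln(1+tp_i)+\frac{t^2}2\,a^\top(I-P)(I+tP)^{-1}a\ \le\ t^2\tau .$$

The inequality uses $\ln(1+y)\ge y-y^2/2$ and $\sum_ip_i^2\le\tau$. Chernoff's bound gives

$$1-\mathcal N_a(E_a)\le\exp\big(-(u\ln2)^2/(4\tau)\big)\le\eta .$$

For large $b$, each candidate is thus accepted with probability at least $2^{-b'-u-1}$. There are at least $2^{b'+3u-3}$ candidates. Hence $f_a\le\exp(-2^{2u-4})\le\eta$.

The first accepted vector has law $\mathcal N_a(\cdot\mid E_a)$. After the keeping step, the nonzero part of the law of $Y(a)$ is dominated by $\mathcal N_a$. Its mass is $\min\{1-f_a,\mathcal N_a(E_a)\}\ge1-\eta$. So $Y(a)$ has the law of $\iota X$ for some $\{0,1\}$-valued $\iota$, possibly dependent on $X$, with $\Pr(\iota=0)\le\eta$.

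**Unbiasedness.** Cauchy–Schwarz in each direction gives $\|\mathbb E[(1-\iota)z]\|\le\sqrt\eta$. Hence

$$\|a-\mathbb EY(a)\|=\|\mathbb E[(1-\iota)X]\|\le\eta\sqrt\tau+\sqrt\eta\le\delta\sqrt\tau .$$

By induction, $\|a_j\|^2\le\tau$ for all $j$. Telescoping gives $a_0=\sum_{j\ge0}\delta^j\,\mathbb EY(a_j)$, so $\mathbb EY(a_J)=(1-\delta)a_0$.

Lemma 1 gives $\mathbb E\hat s=s$. The overflow term vanishes for $s\le2^u$, and otherwise has second moment at most $2^{-u}s^3$. Thus

$$\mathbb E\hat s^2\le s^2+2^{-u}(1+s^3).$$

The amplitude and direction use independent coins, so $\mathbb EQ(x)=x$.

**Second moment.** Since $Y(a)$ has the law of $\iota X$,

$$\mathbb E\|Y(a)\|_D^2\le\|a\|_D^2+\operatorname{tr}D(I-P)=\|a\|_D^2+\Psi'-\operatorname{tr}\Sigma .$$

Also $\|a_j\|_D^2\le\tau\Psi'$ and $\Pr(J\ge1)=\delta$. With $\Theta=(1+\delta\tau)\Psi'-\operatorname{tr}\Sigma\ge0$, it follows that

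$$\mathbb E\|Y(a_J)\|_D^2\le\|a_0\|_D^2+\Theta\le(2\tau+1)\Psi'.$$

Multiplying by $\mathbb E\hat s^2/(1-\delta)^2$ and using $s^2\|a_0\|_D^2=\|x\|^2$, we get

$$\mathbb E\|Q(x)\|^2\le x^\top Ax+\frac{2^{-u}(2\tau+1)\Psi'}{(1-\delta)^2}(1+s^3),\qquad A=\frac{I+\Theta D^{-1}/\tau}{(1-\delta)^2}.$$

Since $\operatorname{tr}(D^{-1}\Sigma)=\tau$, we have

$$\operatorname{tr}(A\Sigma)=\frac{(1+\delta\tau)\Psi'}{(1-\delta)^2}.$$

Proposition 1 gives $\Psi'\le(1+O(b^{-1/3}))\Psi_b$. Moreover, $\tau\le2b$, and $\delta$ decays faster than every power of $b$. For large $b$ these facts give (7) and the trace bound.

Finally, $s(x)^2=\sum_i(p_i/\tau)x_i^2/\lambda_i\le x^\top\Sigma^{-1}x$. In the isotropic case the $p_i$ are equal. Then $s(x)=\|x\|/\nu$, $A$ is a multiple of $I$, and $\Psi_b=\nu^2/\rho_b$. This gives (8). ∎

### G.3 Proof of Lemma 3

**Gradient estimates.** Fix $w$ with $\|w\|\le G/\mu+1$. In one round, choose a uniform client $k\in\mathcal C$ and a uniform coordinate $i$. The client encodes the $i$-th coordinate of one stochastic gradient by $\beta$. The server multiplies the result by $d$ and places it in coordinate $i$.

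This estimate of $\nabla F(w)$ is unbiased. By Lemma 1 and Assumption 3, its fourth moment is bounded independently of $N$. The average $\tilde g(w)$ over $n$ rounds therefore satisfies

$$|\tilde g(w)-\nabla F(w)|_4\le Cn^{-1/2}.$$

**Part (i).** Starting at $0$, take $\lceil\kappa\ln R\rceil$ steps of $w\leftarrow\operatorname{Proj}_{\mathcal W}(w-\tilde g(w)/L)$, and call the result $\tilde w$. The exact step contracts the distance to $w^*$ by $1-1/\kappa$. Minkowski's inequality gives

$$|\tilde w-w^*|_4\le\frac G{\mu R}+Cn^{-1/2}.$$

Let $t=n^{-1/4}$, and let $\mathbf e_i$ be the $i$-th basis vector. Smoothness and Assumption 4 give

$$\|\nabla F(\tilde w+t\mathbf e_i)-tH\mathbf e_i\|\le L\|\tilde w-w^*\|+Mt^2 .$$

The matrix with columns $\tilde g(\tilde w+t\mathbf e_i)/t$ is thus within $Cn^{-1/4}$ of $H$ in $|\cdot|_4$. Let $\hat H$ be its Frobenius projection onto the symmetric matrices between $\mu I$ and $LI$. This convex set contains $H$, so the projection does not increase the Frobenius error.

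**Part (ii).** For $n$ further rounds, each selected client draws a stochastic gradient $g$ at $\tilde w$. It encodes one uniformly chosen entry of $(g,gg^\top)$ by $\beta$. The server multiplies this entry by $(d+d^2)N/K$, and records zero for unselected clients.

This gives unbiased estimates of each client's first and second moments. Their variances are bounded by Lemma 1 and Assumption 3. The averages therefore have error at most $Cn^{-1/2}$ in $|\cdot|_2$.

Let $h_k$ be the projection of the first-moment estimate onto the ball of radius $(N^{1/8}+\kappa)G$, which contains $\nabla F_k(\tilde w)$. To obtain $\hat\Sigma_k$, subtract $h_kh_k^\top$ from the second-moment estimate and project onto the symmetric matrices between $\lambda_0I$ and $\sigma^2I$. Part (i), smoothness and Assumption 5 transfer the error bounds from $\tilde w$ to $w^*$. ∎

### G.4 Proof of Lemma 4

Put $r_0=R^{-1/8}$, $e=\tilde w-w^*$ and $w'=\tilde w-\hat H^{-1}\hat g$.

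If $\|e\|>r_0$, then $\|\hat w-w^*\|\le2\|e\|$. This event contributes at most

$$2L\,\mathbb E\|e\|^4/r_0^2=O(R^{-5/4})$$

to the expected gap.

If $\|e\|\le r_0$, the projection ball contains $w^*$. Then $\|\hat w-w^*\|\le2r_0$ and $\|\hat w-w^*\|_{\hat H}\le\|w'-w^*\|_{\hat H}$. Assumption 4 implies

$$F(w)-F^*\le\tfrac12\|w-w^*\|_H^2+\tfrac M3\|w-w^*\|^3 .$$

Therefore

$$F(\hat w)-F^*\le\frac{1+\alpha}2\|w'-w^*\|_{\hat H}^2,\qquad\alpha=\frac{\|\hat H-H\|+2Mr_0}\mu .$$

The variable $\alpha$ is bounded, is determined by the warm-up, and has mean tending to zero.

Given the warm-up, the expectation of $\|w'-w^*\|_{\hat H}^2$ is $v+\|\hat He-\nabla F(\tilde w)\|_{\hat H^{-1}}^2$. By Lemma 3,

$$|\hat He-\nabla F(\tilde w)|_2\le|\hat H-H|_4\,|e|_4+M|e|_4^2\le Cn^{-3/4}=o(R^{-1/2}).$$

Finally, $v\le C/R$ gives $\mathbb E[\alpha v]=o(1/R)$. Adding the contributions of the two events proves the lemma. ∎
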